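# A sharp complexity threshold for neural hybrid Newton solvers in implicit time stepping

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers use a neural network to initialise Newton's method in an implicit time step, with the aim of making large steps cheap. We determine when this can be done reliably for the implicit midpoint rule applied to two-dimensional cubic Ginzburg–Landau equations, a family containing the Allen–Cahn and defocusing Schrödinger equations. There are three cases. If the step is monotone after a complex rotation, a single convolutional network solves it to any fixed tolerance on domains of every size. If it is variational but not monotone, it can be solved in linear time, but by no continuous map. In every other case one time step is PPAD-complete, even for smooth bounded data, a constant tolerance and any sufficiently fine mesh. No network of polynomial size, followed by polynomially many Newton iterations, can then solve the step unless PPAD has polynomial-size circuits. For arbitrarily small complex perturbations of the Allen–Cahn equation, the transition occurs exactly at the step size $\tau=2$.

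## 1. Introduction

We study the cost of one implicit time step for the evolution equation

$$
\partial_tu=a\Delta u+\mu u-c|u|^2u \tag{1.1}
$$

on a two-dimensional torus, where $u$ is complex-valued and $a,\mu,c\in\mathbb C$ are constants. The Allen–Cahn equation corresponds to $a=\varepsilon_{AC}^2$, $\mu=c=1$ and real data.

Implicit methods avoid the stability restriction imposed by the Laplacian, but each step requires the solution of a nonlinear system. Brouwer's theorem provides a solution for every step size. Classical uniqueness results rest on monotonicity, which usually restricts the step size again [2]. For (1.1), monotonicity is governed by a sector condition on the cubic term [3]. Outside the monotone range there may be several solutions, but this alone does not make it difficult to find one.

Learned initial guesses offer a possible way to enlarge the range in which Newton's method succeeds [4, 5]. Jin, Maierhofer, Schratz and Xiang [1] train a convolutional network on the residual of the implicit midpoint rule. For the Allen–Cahn equation they report the largest reduction in iteration count at their largest step, $\tau=2$. Their generalisation analysis assumes unique solvability and a sufficiently small step. The convergence guarantee in [6, Proposition 2.1] likewise assumes a continuous, nondegenerate solution operator. It is natural to ask how large the step can be if architecture and training are unrestricted.

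Existing lower bounds do not answer this question. The bound in [7] concerns Newton's method from a given initial error. Smale's topological obstruction [8] concerns roots of polynomials. Brouwer fixed points are hard to compute when the map is a black box [9] or a general circuit [10, 11]. In the latter case the problem is complete for the class PPAD, which is intractable under cryptographic assumptions [12]. In time stepping, however, the equation and the scheme are fixed in advance. Only the current state varies, and unlimited offline computation is allowed.

In this work we classify the implicit steps of (1.1) for all step sizes and all $a,c\ne0$ with $c/a\notin(-\infty,0)$. The main result, Theorem 3.2, states that a step which is neither monotone nor variational is PPAD-complete. The two classical sources of tractability are therefore the only ones, and offline learning cannot supply a third unless PPAD has small circuits. We also prove unconditional obstructions for continuous and for local solvers. We know of no earlier hardness result for the implicit steps of (1.1).

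The proof encodes a circuit in the current state. Fast oscillations create effective potentials, as with dither in control theory [15]. These potentials divide the domain into cells, each at a cusp bifurcation and weakly coupled to its neighbours, as in [13]. Phases are then chosen so that the coupling acts in one direction only, an idea familiar from nonreciprocal optics [14]. We show that this can be arranged whenever both monotonicity and variational structure fail, and that *every* approximate solution of the step then solves the circuit.

Section 2 describes the setting. Section 3 states and proves the main theorems, and Section 4 applies them to specific equations. Auxiliary results are proved in the appendices.

## 2. Neural hybrid Newton solvers

The following assumption is in force throughout.

**Assumption 2.1.** We have $a\neq0$, $c\neq0$ and $c/a\notin(-\infty,0)$.

Among equations with $\operatorname{Re}a\ge0$ and $\operatorname{Re}c\ge0$, the last condition excludes only the focusing Schrödinger case, in which $a$ and $c$ are imaginary with opposite signs.

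### 2.1. The implicit step and Newton iteration

Let $\Delta_h$ be the five-point Laplacian with mesh width $h$ on the periodic $N\times N$ grid. We identify grid functions with $N$-periodic functions on $\mathbb Z^2$. Given the current state $u$, the implicit midpoint rule seeks a zero $y$ of

$$
\mathcal R(y;u)=u+\tau\left(a\Delta_hv+\mu v-c|v|^2v\right)-y,\qquad v=\tfrac12(u+y).
$$

This is the residual on which the loss in [1] is based. It equals $\tau(f-F_h(v))$, where

$$
F_h(v)=-a\Delta_hv+bv+c|v|^2v,\qquad b=\frac2\tau-\mu,\qquad f=\frac{2u}{\tau}.
$$

We write $F$ for the corresponding differential operator. A hybrid solver starts from a network output $y^{(0)}=\mathcal N(u)$ and computes

$$
y^{(k+1)}=y^{(k)}-D_y\mathcal R(y^{(k)};u)^{-1}\mathcal R(y^{(k)};u),
$$

with derivatives taken over $\mathbb R$.

**Remark 2.1.** All results also hold for the implicit Euler method, with $v=y$, $b=1/\tau-\mu$ and $f=u/\tau$.

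### 2.2. Networks and solvers

Fix a data bound $B>0$. A *$\delta$-solver* is any map $\mathcal S$ such that

$$
\|\mathcal R(\mathcal S(u);u)\|_\infty\le\delta\quad\text{whenever }\|u\|_\infty\le B.
$$

It has *radius* $R$ if each output value depends only on input values at most $R$ grid points away in each direction. For our positive results, a *convolutional network* consists of one convolutional layer with $\tanh$ activation and a pointwise affine output layer. Real and imaginary parts are separate channels.

**Definition 2.1.** The problem $\mathrm{STEP}(h,B,\delta)$ is the following. Given $N$ and a grid function $u$ with rational real and imaginary parts and $\|u\|_\infty\le B$, find $y$ with $\|\mathcal R(y;u)\|_\infty\le\delta$.

The parameters $a,\mu,c,\tau,h,B,\delta$ are fixed, and in complexity statements they have rational real and imaginary parts. Thus $N\to\infty$ is the limit of large domains. Equivalently, the domain is fixed and $\varepsilon_{AC}\to0$ with a fixed number of grid points per interface width.

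### 2.3. Monotone and variational steps

**Definition 2.2.** The step is *monotone* if there is $\omega\in\mathbb C$ with $|\omega|=1$ and

$$
\operatorname{Re}(\omega a)\ge0,\qquad \operatorname{Re}(\omega b)\ge0,\qquad \operatorname{Re}(\omega c)\ge\tfrac12|c|. \tag{2.1}
$$

It is *strictly monotone* if $\omega$ can be chosen so that also $\operatorname{Re}(\omega b)>0$. It is *variational* if $b/a$ and $c/a$ are real.

## 3. Theoretical results

We first treat the tractable steps and then show that there are no others. The proofs follow in the last subsection.

### 3.1. Steps that can be solved efficiently

**Theorem 3.1.** *Fix $h,B,\delta>0$.*

1. *If the step is monotone, there is one convolutional network which is a $\delta$-solver for every $N$.*
2. *If the step is strictly monotone, it has a unique solution $y^*$. There is one convolutional network such that, for every $N$ and every $\|u\|_\infty\le B$, the hybrid Newton iterates are well defined and $\|y^{(k)}-y^*\|_\infty\le2^{-2^k}$.*
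3. *If the step is variational, $\mathrm{STEP}(h,B,\delta)$ can be solved in polynomial time with $O(N^2)$ arithmetic operations.*

This theorem uses standard tools. Its purpose is to show that the following lower bounds are sharp.

### 3.2. Steps that no initialisation can make tractable

**Theorem 3.2 (Hardness of one time step).** *Suppose the step is neither monotone nor variational. Then there are $B_0,h_0,\delta_0>0$ such that $\mathrm{STEP}(h,B,\delta)$ is PPAD-complete for all $B\ge B_0$, $0<h\le h_0$ and $0<\delta\le\delta_0$. The hard data are rounded samples of smooth functions whose derivatives of each order are bounded independently of $N$ and $h$.*

**Corollary 3.1.** *In this setting, suppose that for each $N$ some network of polynomial size, followed by polynomially many Newton iterations, is a $\delta$-solver when evaluated with polynomially many bits. Then every problem in PPAD has polynomial-size circuits.*

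Here activation functions are assumed computable in polynomial time. The corollary holds because the whole computation is then a polynomial-size Boolean circuit. It places no restriction on training, and it applies equally to damped, inexact and preconditioned iterations.

The next result needs no complexity assumption.

**Theorem 3.3.** *Suppose the step is not monotone. There are $B_0,h_0,\delta_0>0$ such that, for all $B\ge B_0$, $0<h\le h_0$ and $0<\delta\le\delta_0$, the following hold for infinitely many $N$.*

1. *No $\delta$-solver is continuous.*
2. *If the step is also not variational, no $\delta$-solver has radius less than $N/4$.*

Part 1 applies to a continuous network followed by any prescribed number of Newton iterations. For some input, either a Jacobian is singular or the final residual exceeds $\delta$.

**Remark 3.1.** The substitution $v(\xi)\mapsto kv(k\xi)$ multiplies $b$ by $k^2$, $f$ by $k^3$ and $h$ by $k^{-1}$. For $b\ne0$ we may therefore take $B_0$ and $\delta_0$ proportional to $\tau|b|^{3/2}$, and $h_0$ proportional to $|b|^{-1/2}$. The proportionality constants depend only on $a$, $c$ and $\arg b$.

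### 3.3. Proof of the main theorems

The lower bounds use two lemmas and a simulation result. Substituting $v(\xi)=k|a/c|^{1/2}\tilde v(k\xi)$ with $k>0$, and dividing by a constant, brings $F$ to the *normalised form*

$$
a=1,\qquad c=e^{i\alpha},\quad|\alpha|<\pi,
$$

with $b$ replaced by $b/(ak^2)$.

**Lemma 3.1.** *Suppose the step is not monotone. For a suitable normalisation there is a nonempty open interval $J\subset(0,\infty)$ on which $M(P)=2\pi^2+b+cP$ satisfies*

$$
|M|<P/2,\qquad \operatorname{Re}M>0,\qquad\operatorname{Re}(\overline Mc)>0. \tag{3.1}
$$

*If the step is not variational, we can also arrange that $\vartheta(P)=\arg(cM(P))$ ranges over an open interval $\Theta$ and that $\sin(\vartheta+\vartheta')\neq0$ for all $\vartheta,\vartheta'\in\Theta$.*

The proof is in Appendix A. We fix this normalisation for the lower bounds.

A *cubic circuit* is a directed graph with a real weight $A_{jk}\neq0$ on each arc $k\to j$, and with a real coefficient $d_j$ and a real bias $p_j$ at each node. A real vector $x$ is an *$\epsilon$-solution* if

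$$
\Big|x_j^3-d_jx_j-\sum_{k\to j}A_{jk}x_k-p_j\Big|<\epsilon\qquad\text{for all }j. \tag{3.2}
$$

A *design* is a cubic circuit on $\mathbb Z^2$ whose arcs join nearest neighbours, with at most one arc per pair, together with labels $\rho_j\in\mathbb R/2\pi\mathbb Z$ and $P_j\in J$. Writing $\vartheta_j=\vartheta(P_j)$, we require for every arc $k\to j$ that

$$
\cos(\rho_j-\rho_k-\vartheta_k)=0,\qquad A_{jk}\cos(\rho_k-\rho_j-\vartheta_j)>0. \tag{3.3}
$$

A *class* $\mathcal D$ consists of all designs with $|p_j|\le2$ whose $A_{jk},d_j,\rho_j,P_j$ lie in prescribed finite sets.

**Lemma 3.2.** *Suppose the step is neither monotone nor variational, and let $\epsilon=1/100$. There is a class $\mathcal D$ for which the following problem is PPAD-hard: given an $m$-periodic design in $\mathcal D$ with biases in $\{0,\pm\frac12,-1\}$, find an $m$-periodic $\epsilon$-solution. For the designs used in the reduction, all such solutions satisfy $\|x\|_\infty\le5$.*

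This is also proved in Appendix A. Let $K_j=j+(0,1)^2$ and $r_j=e^{i\rho_j}$. Let $\phi_j$ be the translate to $K_j$ of $2\sin(\pi\xi_1)\sin(\pi\xi_2)$, extended by zero.

**Proposition 3.1 (Simulation).** *Suppose the step is not monotone. Given a class $\mathcal D$ and $\epsilon>0$, there are $\eta,\delta_*,n_*>0$, and smooth functions $f,\psi:\mathbb R^2\to\mathbb C$ for each design in $\mathcal D$, with the following properties.*

*(a) On $K_j$, the functions $f,\psi$ are determined in a translation-invariant way by the design on the $5\times5$ block around $j$. The function $\psi$ is independent of the biases. The function $f$ is affine in them, and $p_j$ affects it only within distance $1/2$ of $K_j$. Both functions, and their derivatives of each order, are bounded uniformly over $\mathcal D$.*

*(b) Let $n\ge n_*$ be an integer and let $a'\in\mathbb R$ satisfy $|a'-1|\le\delta_*$. If a bounded function $v$ on $n^{-1}\mathbb Z^2$ satisfies*

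$$
\big\|-a'\Delta_{1/n}v+bv+c|v|^2v-f\big\|_\infty\le\delta_*,
$$

*then an $\epsilon$-solution of the design is given by*

$$
x_j=\frac1{\sqrt\eta\,n^2}\sum_{\xi\in n^{-1}\mathbb Z^2}\operatorname{Re}\big(\bar r_j(v-\psi)(\xi)\big)\phi_j(\xi). \tag{3.4}
$$

The proof is in Appendix B. For a normalised mesh width $h$ we take $n=\lceil1/h\rceil$ and $a'=(nh)^{-2}$. Then $\Delta_h=a'\Delta_{1/n}$ as operators on arrays, so (b) applies for all sufficiently small $h$.

We also need two elementary estimates, valid without normalisation. First, evaluating at a maximum point of $|v|$ gives

$$
|c|\,\|v\|_\infty^3\le(8|a|h^{-2}+|b|)\|v\|_\infty+\|F_h(v)\|_\infty. \tag{3.5}
$$

Second, regard $G(v)=\bar c\,(F_h(v)-f)/|c|$ as a real vector field on the box $[-R,R]^{2N^2}$. Since $G(v)_j=|c||v_j|^2v_j+O(R)$, we can fix an integer $R\ge2$, independent of $N$ and $u$, with the following property.

> **(O)** If a real coordinate of $v$ has modulus at least $R-1$, the corresponding coordinate of $G(v)$ has the same sign and modulus greater than $1$.

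Put $\delta'=\min\{1/2,\delta/(2\tau)\}$. If all coordinates of $G(v)$ have modulus at most $\delta'$, then $y=2v-u$ solves STEP.

**Proof of Theorem 3.1.** Suppose (2.1) holds. Set $F^\sigma(v)=F_h(v)+\sigma\bar\omega v$ with $0<\sigma\le1$, or with $\sigma=0$ in the strict case. Let $m_0=\sigma+\operatorname{Re}(\omega b)>0$. The derivative of $|v|^2v$ is $z\mapsto2|v|^2z+v^2\bar z$, and

$$
\operatorname{Re}\big(\omega c\,\bar z\,(2|v|^2z+v^2\bar z)\big)\ge(2\operatorname{Re}(\omega c)-|c|)|v|^2|z|^2\ge0.
$$

Hence $\operatorname{Re}\langle\omega Dz,z\rangle\ge m_0\|z\|_2^2$ for every derivative $D$ of $F^\sigma$, and for every average of derivatives along a segment. This holds on periodic grids and, at bounded functions, on $\ell^2(\mathbb Z^2)$. In particular, $F^\sigma$ has a Lipschitz inverse on each periodic grid. By (3.5), the solutions of $F^\sigma(v)=f$ are bounded independently of $N$ and $\sigma$.

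We now use the Combes–Thomas argument [16]. For $\chi(j)=e^{-\theta|j-j_0|}$, the operator $\chi D\chi^{-1}-D$ has norm at most $4|a|h^{-2}(e^\theta-1)$. Choose $\theta>0$ so that this is at most $m_0/2$. Every bounded $z$ then satisfies

$$
|z(j_0)|\le\|\chi z\|_2\le\frac2{m_0}\|\chi Dz\|_2. \tag{3.6}
$$

Take the patch of data of radius $R'$ around $j_0$, extend it periodically, and solve $F^\sigma(v')=f'$ for this extension $f'$. Applying (3.6) to $v-v'$ shows that $v'(j_0)-v(j_0)\to0$ as $R'\to\infty$, uniformly in $N$ and $u$. The value $2v'(j_0)-u(j_0)$ is a fixed continuous function of the patch. Sigmoidal networks with one hidden layer are dense in the continuous functions on a compact set [17]. Thus one convolutional network approximates $2v-u$ to any prescribed uniform accuracy, for all $N$. Choosing first $\sigma$ and then this accuracy small proves part 1.

In the strict case, (3.6) also bounds the inverse Jacobians in the maximum norm, uniformly in $N$. By Taylor's theorem, the errors $e_k=\|y^{(k)}-y^*\|_\infty$ satisfy $e_{k+1}\le Ce_k^2$ whenever $e_k\le1$, with $C\ge1$ independent of $N$ and $u$. A network with $e_0\le1/(2C)$ gives part 2.

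In the variational case $c/a>0$, and $G$ is the gradient of a quartic polynomial $E$. On the box, $|E|=O(N^2)$ and the second partial derivatives of $E$ are bounded by a rational constant $C_1$. Start from $v=0$. While some coordinate of $G$ exceeds $\delta'$ in modulus, move that coordinate of $v$ downhill by $s=\min\{1,\delta'/C_1\}$. By (O), the iterates stay in the box. Each move lowers $E$ by at least $s\delta'/2$ and changes $O(1)$ entries of $G$. All coordinates of $v$ remain multiples of $s$. This proves part 3. ∎

**Proof of Theorem 3.2.** *Step 1: membership.* Let $\Pi$ be the projection onto the box, and let $T(v)=\Pi(v-G(v))$. For a polynomial-time computable self-map of a box with polynomially bounded Lipschitz constant, finding $v$ with $\|T(v)-v\|_\infty\le\delta'$ is in PPAD [10, 18]. By (O), every coordinate of such a $v$ has modulus less than $R-1$. The projection is therefore inactive, and all coordinates of $G(v)$ are at most $\delta'$ in modulus.

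*Step 2: hardness.* Take the class from Lemma 3.2 and apply Proposition 3.1 with $\epsilon=1/200$. Choose $h_0$ so that (b) applies. Given an $m$-periodic design, let $N=mn$. Sample $f$ on the grid, undo the normalisation and form $u=\tau f/2$. Round $u$ so that the normalised $f$ changes by at most $\delta_*/2$.

By (a), these data are bounded by a constant $B_0$ and have the stated regularity. For fixed $h$, only finitely many $n\times n$ blocks of data can occur. Thus $u$ is assembled in polynomial time from a fixed table.

Choose $\delta_0$ to correspond to the normalised residual $\delta_*/2$. Any solution $y$ of STEP then gives a function $v$ satisfying (b), so (3.4) is a periodic $1/200$-solution of the design. Each $x_j$ is one of finitely many affine functions of the values of $v$ in one cell, and these values are bounded by (3.5). Since $|x_j|\le5$, fixed rational approximations of the coefficients give a periodic $1/100$-solution in polynomial time. Lemma 3.2 completes the reduction. ∎

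**Proof of Theorem 3.3.** We apply Proposition 3.1 with $\epsilon=1/10$ and choose $B_0,h_0,\delta_0$ and $N=mn$ as above.

For part 1, use constant labels, no arcs, $d_j=1$ and $p_j=p\in[-2,2]$. A continuous solver would give a continuous function $x(p)$ with $|x^3-x-p|<1/10$. Since $x(-2)<-1$ and $x(2)>1$, there are $p'<p''$ with $x(p')=-1/\sqrt3$ and $x(p'')=1/\sqrt3$. At these points $x^3-x$ equals $2/(3\sqrt3)$ and $-2/(3\sqrt3)$ respectively. This forces $p'>0>p''$, a contradiction.

For part 2, let $m\ge8$ be even. In each period place one horizontal path with equations $x_0^3=\pm1$ and $x_l^3=x_{l-1}$ for $1\le l\le m/2$. Take $P_j$ constant and put $\rho_l=\rho_{l-1}+\vartheta\pm\pi/2$, choosing this sign so that (3.3) holds. We take $\vartheta\in\Theta$ to be a rational multiple of $\pi$, so that finitely many labels occur.

By induction, $x_{m/2}\ge1/2$ for the bias $+1$ and $x_{m/2}\le-1/2$ for the bias $-1$. The two outputs of the solver must therefore differ in the last cell of the path. By (a), the two inputs agree within $(m/2-2)n\ge N/4$ grid points of that cell. ∎

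## 4. Examples and evaluation

### 4.1. The Allen–Cahn equation and its complex perturbations

Consider

$$
\partial_tu=\varepsilon_{AC}^2\Delta u+u-(1+i\beta)|u|^2u,\qquad\beta\in\mathbb R.
$$

For $\tau\le2$ we have $b\ge0$, and (2.1) holds with $\omega=\bar c/|c|$. For $\tau>2$, its first two inequalities force $\omega=\pm i$, and the third requires $|\beta|\ge1/\sqrt3$. This gives the complete classification.

| Step size | Nonlinearity | Result |
|---|---|---|
| $\tau<2$ | any $\beta$ | One network gives quadratic Newton convergence for all $N$ |
| $\tau=2$ | any $\beta$ | One network is a $\delta$-solver for all $N$ |
| $\tau>2$ | $\beta=0$ | Linear time, but no continuous solver |
| $\tau>2$ | $0<\lvert\beta\rvert<1/\sqrt3$ | PPAD-complete |
| $\tau>2$ | $\lvert\beta\rvert\ge1/\sqrt3$ | One network is a $\delta$-solver for all $N$ |

By Remark 3.1, $B_0\to0$ and $h_0\to\infty$ as $\tau\downarrow2$. Just above the threshold, hardness therefore holds on any prescribed mesh and for data with $\|u\|_\infty\le1$.

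For the real equation studied in [1], the obstruction to continuity can be made explicit.

**Proposition 4.1.** *Let $\beta=0$ and $2<\tau<8$, and put $\lambda=1-2/\tau$ and $m_*=2(\lambda/3)^{3/2}$. On any grid, and for any continuous map $\mathcal S$ on real grid functions, there is a constant state $u\in[-1,1]$ with*

$$
\|\mathcal R(\mathcal S(u);u)\|_\infty\ge\tau\min\{m_*,\,1-\lambda-m_*\}>0.
$$

*Proof.* Let $\delta_1$ denote the minimum, which is positive because $0<\lambda<3/4$. If the claim fails, there is a continuous family $v(f)$ with $\|F_h(v)-f\|_\infty<\delta_1$ for all constants $|f|\le1-\lambda$. At a minimum point of $v$ we have $-\Delta_hv\le0$, so $z=\min v$ satisfies $z^3-\lambda z>f-\delta_1$.

At $f=1-\lambda$ this forces $z>\sqrt{\lambda/3}$. For every $f\ge0$ it excludes $z=\sqrt{\lambda/3}$, where $z^3-\lambda z=-m_*$. By continuity, $\min v(0)>0$. The symmetric argument gives $\max v(0)<0$, a contradiction. ∎

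This proof works in every dimension and for the Neumann Laplacian of [1]. The largest step tested there thus lies exactly at the threshold.

### 4.2. Schrödinger-type equations

For the defocusing Schrödinger equation, $a=c=i$ and $\mu=0$. The choice $\omega=e^{-i\pi/4}$ shows that the step is strictly monotone for every $\tau>0$.

For the weakly damped focusing equation, take $a=\nu+i$, $c=\nu-i$ and $\mu=0$, with $0<\nu<2-\sqrt3$. The angle between $a$ and $c$ exceeds $5\pi/6$, so (2.1) fails, and $c/a$ is not real. The step is PPAD-complete for *every* $\tau>0$, with data of size $O(\tau^{-1/2})$.

## 5. Conclusions and Discussions

For the family (1.1), continuous networks can solve the implicit step for all data bounds, meshes, domain sizes and tolerances exactly when the step is monotone. Outside the monotone and variational cases, the step is as hard as a general Brouwer fixed point problem. The simulation already holds before spatial discretisation (Appendix B, Step 3), so the difficulty does not come from a coarse mesh.

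The results have limits. The lower bounds concern worst-case data, and we do not claim that such data arise along typical trajectories. Their constants come from compactness and are not explicit. Theorem 3.1 gives networks whose size depends on $h$, and does not show that training finds them. The undamped focusing Schrödinger equation is not covered, because the local energy estimate in Appendix B fails there.

## Appendix A. Proof of two lemmas

**Proof of Lemma 3.1.** Start with any normalisation. The set

$$
U=\{\lambda+tb+cP(1+z):\ \lambda,t,P>0,\ |z|<1/2\}
$$

is an open convex cone, since the numbers $P(1+z)$ fill the sector $|\arg(\cdot)|<\pi/6$. If $0\notin U$, then $\operatorname{Re}(\omega\,\cdot)\ge0$ on $\overline U$ for some unit $\omega$, which gives (2.1). Hence $0\in U$. Dividing by $t$, we obtain $\lambda,P>0$ such that $M_0=\lambda+b+cP$ satisfies $|M_0|<P/2$.

Let $M$ be the point of $M_0+\{s+tc:s,t\ge0\}$ nearest to $0$. It is obtained without decreasing $\lambda$ or $P$, and $|M|\le|M_0|$, so $|M|<P/2$ still holds. Minimality gives $\operatorname{Re}M\ge0$ and $\operatorname{Re}(\overline Mc)\ge0$. Increase $\lambda$ and $P$ by the same small amount. Both inequalities become strict, because $1+\cos\alpha>0$. Thus (3.1) holds for $\lambda+b+cP$ on a nonempty open set of pairs $(\lambda,P)$.

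If the step is not variational, the affine function $\lambda\mapsto\operatorname{Im}(\bar c(\lambda+b))$ is not identically zero. Choose $\lambda$ where it does not vanish. Then

$$
\partial_P\arg M=-\operatorname{Im}(\bar c(\lambda+b))/|M|^2\ne0,
$$

and a small interval of values of $P$ has the required property. Finally, a spatial rescaling multiplies $\lambda,b,P,M$ by a common positive factor, so we may take $\lambda=2\pi^2$. ∎

**Proof of Lemma 3.2.** We reduce from Pure-Circuit, which is PPAD-complete [11, Theorem 2.1]. An instance consists of variables and gates, with each variable the output of exactly one gate. Cycles are allowed. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

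We use *cube nodes*, with equation $x^3=Y$, and *linear nodes*, with equation $x^3+\Lambda x=\Lambda Y$. Here $Y$ is an affine function of the inputs and $\Lambda$ is a large constant. A node is a *copy* if $Y$ is its single input.

*Step 1: layout.* Create one node for each gate. Distribute each output variable to the gates reading it through a nonempty binary tree of cube copies. The resulting graph has degree at most three.

Place node $i$ at $(4i,0)$ and reserve the columns $4i-1,4i,4i+1$ for the ends of its arcs. Route arc number $k\ge1$ along its two columns and row $k$. Away from the nodes, arcs then meet only at straight crossings. Refine the grid by a factor of ten, and make the intermediate points of all arcs cube copies.

At a crossing, let $y,z$ be the nodes just before the centre, and $y',z'$ the respective nodes just after it. Make the centre a linear node $o$ with $Y=y+z$, and impose

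$$
y'^3=o-z,\qquad z'^3=o-y.
$$

The additional connections from $z$ to $y'$ and from $y$ to $z'$ pass through linear copies at two opposite corners of the $3\times3$ block. This removes all crossings.

*Step 2: labels.* Choose a multiple $n_0$ of four so large that $\Theta$ contains consecutive multiples $\vartheta^0,\vartheta^1$ of $2\pi/n_0$. Refine the grid again, so that each arc becomes a path with $n_0$ interior nodes. These are linear copies inside the crossing blocks and cube copies elsewhere.

At a NOR node impose $x^3=-y-z-1$, where $y,z$ are its inputs. Make each PURIFY node a cube copy $y$, and give its two *immediate* successors the equations $x^3=y\pm\frac12$. The NOR nodes and these successors represent the variables. Unused nodes have equation $x^3=0$. Extend the circuit periodically, leaving an empty margin.

Give the labels $\rho=0$, $\vartheta=\vartheta^0$ to unused nodes and to nodes present before the last refinement. Along each new path require

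$$
\rho_j=\rho_k+\vartheta_k\pm\pi/2\qquad\text{for }k\to j.
$$

The first condition in (3.3) holds, and the cosine in the second equals $\mp\sin(\vartheta_j+\vartheta_k)$. This sine has constant sign on $\Theta^2$. Hence the second condition holds for a choice of $\pm$ depending only on the sign of $A_{jk}$.

The total increment of $\rho$ along the path is a multiple of $2\pi/n_0$. Switching one interior label from $\vartheta^0$ to $\vartheta^1$ changes it by $2\pi/n_0$. We can therefore make it zero modulo $2\pi$, as the end labels require. All labels and weights lie in fixed finite sets, and the construction takes polynomial time.

*Step 3: correctness.* Let $x$ be a periodic $1/100$-solution. At a linear node,

$$
|x|\le|Y|+\epsilon/\Lambda,\qquad|x-Y|\le(|x|^3+\epsilon)/\Lambda.
$$

Each crossing block is acyclic and has $O(n_0)$ nodes. Let $X$ be the largest modulus at a cube node. For $\Lambda$ large in terms of $n_0$, the first inequality bounds all linear nodes by $2X+1$ and gives $X^3\le3X+2$. Hence $X\le2$ and $\|x\|_\infty\le5$.

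For sufficiently large $\Lambda$, the second inequality now gives $|y'^3-y|\le1/50$ and $|z'^3-z|\le1/50$ at every crossing. Thus each cube copy, and each passage through a crossing, satisfies $|x_{\rm out}^3-x_{\rm in}|\le1/50$. After two or more such steps a signal has modulus at most $1.1$. If its initial modulus was at least $1/2$, it keeps its sign and has modulus at least $0.9$.

Decode a variable as $1$ if $x\ge1/2$, as $0$ if $x\le-1/2$, and as $\bot$ otherwise. At a NOR node, two inputs $0$ give $Y\ge0.8$, and an input $1$ gives $Y\le-0.8$. At a PURIFY node, one of $y\pm\frac12$ has modulus at least $1/2$. If the input is $0$ or $1$, both have the corresponding sign and modulus at least $0.4$. Since $0.39^{1/3}>1/2$, all gates are satisfied. ∎

## Appendix B. Proof of Proposition 3.1

We begin with an energy estimate which needs no condition at infinity. Let $K_j^*$ be the $3\times3$ block of cells around $K_j$.

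**Lemma B.1.** *Let $\nu$ be the sum of a nonnegative locally bounded density and nonnegative multiples of arc length on the cell edges. Suppose $w\in H^1_{\rm loc}(\mathbb R^2)$ solves weakly*

$$
-\Delta w+c|w|^2w+c\,w\nu=Z,\qquad|Z|\le C_0(\sigma+|w|+|w|^2),\quad0\le\sigma\le1.
$$

*Then, with $C,C'$ depending only on $C_0$ and $\alpha$,*

$$
\|w\|^2_{H^1(K_j)}+\int_{\overline{K_j}}|w|^2d\nu\le C\big(\sigma^2+\|w\|_{L^2(K_j^*)}^2\big)\le C'.
$$

*Proof.* Take a cutoff $0\le\chi\le1$ supported in $K_j^*$ and equal to one on $K_j$. Test with $e^{-i\alpha/2}\chi^4\bar w$ and take real parts. Both $e^{-i\alpha/2}$ and $e^{-i\alpha/2}c$ have real part $\cos(\alpha/2)>0$. Young's inequality gives

$$
\int\chi^4(|\nabla w|^2+|w|^4)+\int\chi^4|w|^2d\nu\le C(\sigma^2+Y),\qquad Y=\int\chi^2|w|^2.
$$

This proves the first bound. Since $Y^2\le9\int\chi^4|w|^4$, it also bounds $Y$ by a constant for every cell, which proves the second. ∎

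For $w\in H^1_{\rm loc}$ define

$$
x_j(w)=\eta^{-1/2}\operatorname{Re}\int\bar r_jw\phi_j.
$$

Call a family of equations indexed by $\mathcal D$ *faithful* if, for every design and every $H^1_{\rm loc}$ solution $w$, the vector $x(w)$ is an $\epsilon$-solution.

We construct a faithful family with singular coefficients and then approximate it three times. Each step argues by contradiction along a sequence of designs and solutions, translated so that (3.2) fails at $j=0$. After passing to a subsequence, the biases converge and all other entries of the design are eventually constant on each finite set. The limit is again a design in $\mathcal D$.

**Step 1: weakly coupled cells.** Put $M_j=M(P_j)$ and define

$$
L_jz=M_j(z-r_j^2\bar z),\qquad\ell_j(z)=\frac{\operatorname{Re}(\overline{M_jr_j}\,z)}{|M_j|},\qquad\gamma_j=\tfrac94\ell_j(cr_j).
$$

By (3.1), $\gamma_j>0$. Direct calculation gives

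$$
\ell_j\circ L_j=0,\qquad
\operatorname{Re}(\overline M_j\bar z\,L_jz)=2|M_j|^2\big(\operatorname{Im}(\bar r_jz)\big)^2,\qquad
\ell_j(\bar cr_k)=\cos(\rho_k-\rho_j-\vartheta_j). \tag{B.1}
$$

Let $e$ be the edge between $K_j$ and $K_k$. If neither direction carries an arc, put $\kappa_e=0$. If $k\to j$ is an arc, put

$$
\kappa_e=\frac{\gamma_jA_{jk}}{2\pi^2\ell_j(\bar cr_k)},
$$

which is positive by (3.3). Define $t_j\in\mathbb R$ and $g_j\in\mathbb C$ by

$$
t_j|M_j|+2\pi^2\cos\vartheta_j\sum_{e\subset\partial K_j}\kappa_e=\gamma_jd_j,\qquad
g_j=\frac{\pi^2}8\gamma_jp_j\frac{M_jr_j}{|M_j|}.
$$

Symbols without the index $j$ denote the corresponding cellwise constant functions. Consider

$$
-\Delta w+bw+c\big(|w|^2w+Pw+Q\bar w+w\nu\big)=\eta^{3/2}g, \tag{B.2}
$$

where

$$
Q=-\bar c\,(1+\eta t)Mr^2,\qquad\nu=\sum_e\frac{ds|_e}{\eta(\kappa_e+\eta)}.
$$

We claim that (B.2) is faithful for all sufficiently small $\eta>0$.

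The function $W=w/\sqrt\eta$ satisfies

$$
-\Delta W-2\pi^2W+LW+cW\nu=\eta H,\qquad H=g+tMr^2\overline W-c|W|^2W. \tag{B.3}
$$

Let $S=1+\sup_j\|W\|_{L^2(K_j)}$. Lemma B.1 with $\sigma=\sqrt\eta$ gives

$$
\eta S^2\le C,\qquad\|W\|_{H^1(K_j)}\le CS,\qquad\|W\|_{L^2(\partial K_j)}\le C\sqrt\eta\,S, \tag{B.4}
$$

uniformly in the design, the solution and $\eta\le1$.

We next derive an exact identity for each cell. Write $\mathcal B(V,\varphi)=\int(\nabla V\cdot\nabla\varphi-2\pi^2V\varphi)$. Green's formula gives

$$
\mathcal B(V,\phi_j)=-2\pi\sum_{e\subset\partial K_j}\int_eV\sin(\pi s)\,ds. \tag{B.5}
$$

On the two cells adjacent to $e$, let $\varphi_e=\sin(\pi s)(1-|s'|)$, where $s\in[0,1]$ is tangential and $s'\in[-1,1]$ is normal to $e$. Extend it by zero. It vanishes on all other edges. Testing (B.3) with $\varphi_e$ gives

$$
\int_eW\sin(\pi s)\,ds=\eta\,\bar c\,(\kappa_e+\eta)T_e,\qquad
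T_e=-\mathcal B(W,\varphi_e)-\int(LW)\varphi_e+\eta\int H\varphi_e.
$$

By (B.4) and the Sobolev inequality, $|T_e|\le C(S+\eta S^3)\le C'S$. Now test (B.3) with $\phi_j$, use (B.5), apply $\ell_j$ and divide by $\eta$. We obtain

$$
\ell_j\Big(\int H\phi_j+2\pi\bar c\sum_{e\subset\partial K_j}(\kappa_e+\eta)T_e\Big)=0. \tag{B.6}
$$

Take any sequence of designs and solutions with $\eta\to0$. Along a subsequence, $\eta S^2\to\sigma_0\ge0$, and $W/S$ converges to some $U$ weakly in $H^1_{\rm loc}$ and strongly in $L^6_{\rm loc}$. By (B.3) and (B.4), on each cell $U\in H^1_0(K_j)$ and

$$
-\Delta U-2\pi^2U+L_jU+\sigma_0c|U|^2U=0.
$$

Testing with $\overline{M_jU}$ and using (B.1) yields

$$
\operatorname{Re}M_j\int_{K_j}(|\nabla U|^2-2\pi^2|U|^2)+2|M_j|^2\int_{K_j}\big(\operatorname{Im}(\bar r_jU)\big)^2+\sigma_0\operatorname{Re}(\overline M_jc)\int_{K_j}|U|^4=0.
$$

The first Dirichlet eigenvalue of $K_j$ is $2\pi^2$ and is simple. By (3.1), all three terms are nonnegative. Hence $U$ is a real multiple of $r_j\phi_j$ on $K_j$.

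It follows that $S$ is bounded along every such sequence. Otherwise, pass to a subsequence with $S\to\infty$ and translate so that $\|W\|_{L^2(K_0)}\ge S/2$. Then $U=zr_0\phi_0$ on $K_0$ with $|z|\ge1/2$. Divide (B.6) by $S^3$ and use $\int\phi_0^4=9/4$. In the limit $\gamma_0z^3=0$, a contradiction.

We may therefore assume that $W$ converges to $\sum_jx_jr_j\phi_j$ with $x_j$ real. Since $\int\phi_j^2=1$, we have $x_j(w)\to x_j$. By (B.5) and $L_jr_j=0$, we have $T_e\to\pi(x_jr_j+x_kr_k)$ for the edge between $K_j$ and $K_k$. Using $\int\phi_j=8/\pi^2$, the limit of (B.6) is

$$
\gamma_jx_j^3=\gamma_jp_j+t_j|M_j|x_j+2\pi^2\sum_{e\subset\partial K_j}\kappa_e\big(x_j\cos\vartheta_j+\ell_j(\bar cr_k)x_k\big),
$$

where $k$ is the neighbour across $e$. If the arc points from $j$ to $k$, then $\ell_j(\bar cr_k)=0$ by (3.3). The definitions of $\kappa_e$ and $t_j$ therefore give

$$
x_j^3=d_jx_j+\sum_{k\to j}A_{jk}x_k+p_j.
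$$

So (3.2) cannot fail at $j=0$ along the sequence, which proves the claim. Fix $\eta$ such that (B.2) is faithful and $P/2-|Q|$ has a positive lower bound. The latter is possible by (3.1).

**Step 2: smooth coefficients.** Let $\varrho_\zeta\ge0$ be an even mollifier of radius $\zeta<1/2$. Put

$$
\tilde P=\varrho_\zeta*(P+\nu),\qquad\tilde Q=\varrho_\zeta*Q,\qquad\tilde g=\eta^{3/2}\varrho_\zeta*g.
$$

Then $\tilde P/2-|\tilde Q|$ retains a positive lower bound. We claim that

$$
-\Delta w+bw+c\big(|w|^2w+\tilde Pw+\tilde Q\bar w\big)=\tilde g \tag{B.7}
$$

is faithful for small $\zeta$.

Lemma B.1, with the measure $\tilde P\,d\xi$, bounds its solutions $w_\zeta$ in $H^1_{\rm loc}$ independently of $\zeta$. Let $w$ be a weak limit as $\zeta\to0$. For a smooth compactly supported $\varphi$,

$$
\int(\varrho_\zeta*\nu)\,w_\zeta\varphi=\int\varrho_\zeta*(w_\zeta\varphi)\,d\nu\longrightarrow\int w\varphi\,d\nu,
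$$

because $\varrho_\zeta*(w_\zeta\varphi)\rightharpoonup w\varphi$ in $H^1$ and traces are weakly continuous. The other terms converge by Rellich's theorem. Thus $w$ solves (B.2) and $x_j(w_\zeta)\to x_j(w)$.

Failure of the strict inequality (3.2) passes to the limit, and would contradict Step 1. Fix $\zeta$ so that (B.7) is faithful.

**Step 3: producing the coefficients from the data.** Define the smooth functions

$$
\psi_+=\tfrac12\Big(\tilde P+\sqrt{\tilde P^2-4|\tilde Q|^2}\Big)^{1/2},\qquad\psi_-=\frac{\tilde Q}{2\psi_+}.
$$

They satisfy $2(\psi_+^2+|\psi_-|^2)=\tilde P$ and $2\psi_+\psi_-=\tilde Q$. For a positive integer $q$, put

$$
\psi=\psi_+e^{2\pi iq\xi_1}+\psi_-e^{-2\pi iq\xi_1},\qquad f=F(\psi)+\tilde g.
$$

For $v=\psi+w$, the equation $F(v)=f$ reads

$$
-\Delta w+bw+c\big(|w|^2w+2|\psi|^2w+\psi^2\bar w+2\psi|w|^2+\bar\psi w^2\big)=\tilde g. \tag{B.8}
$$

The function $\psi$ is bounded independently of $q$. Hence Lemma B.1 bounds all solutions of (B.8) in $H^1_{\rm loc}$, and they are precompact in $L^6_{\rm loc}$. As $q\to\infty$,

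$$
\psi\rightharpoonup0,\qquad2|\psi|^2\rightharpoonup\tilde P,\qquad\psi^2\rightharpoonup\tilde Q
$$

weakly-$*$ in $L^\infty$ on compact sets. Every limit of solutions of (B.8) therefore solves (B.7). As in Step 2, (B.8) is faithful for large $q$. Fix such a $q$.

Property (a) follows from the construction. Translation invariance holds because $q$ is an integer, and the biases enter only through $\tilde g$.

**Step 4: the grid.** If (b) fails for all $n_*$ and $\delta_*$, there are counterexamples with $n\to\infty$, $a'\to1$ and residual tending to zero. Let $\chi(\xi)=e^{-|\xi|}$ and let $\nabla_n$ denote forward difference quotients. Then $|\nabla_n\chi|\le C\chi$, and neighbouring values of $\chi$ are comparable.

Multiply the discrete equation by $e^{-i\alpha/2}\chi\bar v$, sum by parts and take real parts. The sums converge because $v$ is bounded. Young's inequality gives

$$
n^{-2}\sum\chi\,(|\nabla_nv|^2+|v|^4)\le Cn^{-2}\sum\chi\,(1+|v|^2).
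$$

Absorbing $|v|^2$ into the left side bounds that side uniformly in $n$.

By Rellich's theorem, the piecewise linear interpolants have a subsequence converging in $L^2_{\rm loc}$ to some $v_\infty\in H^1_{\rm loc}$. The piecewise constant extensions have the same limit, and converge in $L^3_{\rm loc}$ by the $L^4$ bound. Moving $\Delta_{1/n}$ onto a smooth test function shows that $F(v_\infty)=f$ for the limiting design. The sums (3.4) converge to $x_j(v_\infty-\psi)$. Thus (3.2) fails at $j=0$ for a solution of (B.8), contradicting Step 3. ∎
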